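\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\LL}{\mathcal L}
\newcommand{\ZZ}{\mathbb Z}

\title{A short proof of the upper bound on the number of distinct $k$-decks,
and a matching lower bound, by locating first differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one model of DNA storage, a stored word is seen only through its $k$-deck,
the list of multiplicities of its subsequences of length $k$. Let $D_{q,k}(n)$
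count the $k$-decks of words of length $n$ on $q$ letters. Nilforoushan and
Parvaresh proved that, for fixed $q$ and $k$,
\[
  D_{q,k}(n)=O\!\left(n^{E_q(k)}\right),\qquad E_q(k)=\sum_{j=1}^k jL_q(j)-1,
\]
where $L_q(j)$ counts the Lyndon words of length $j$. Their proof rests on the
Lyndon factorization and on Radford's structure theorem for the shuffle algebra.

We prove $D_{q,k}(n)\le(n+1)^{E_q(k)}$ in about a page, with no algebra and no
quoted results. Cutting a word before its least suffix and making one exchange
shows that the first subsequence count on which two words disagree is the count
of a Lyndon word.

The same viewpoint gives a short, self-contained proof that
$D_{q,k}(n)=\Theta(n^{E_q(k)})$ for all fixed $q\ge2$ and $k\ge1$. This includes
both lower bounds of Nilforoushan and Parvaresh and proves their conjecture.
\end{abstract}

\section{Introduction}

\subsection{Reading a word through its subsequences}

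A decoder for DNA storage works from many short reads of a long strand. The
idealized model studied in \cite{chrisnata,np} hands the decoder all
subsequences of one length, with multiplicities but without positions.

\begin{definition}[$k$-deck]
Let $X$ and $u$ be words over an alphabet $\A$ of $q$ letters. An
\emph{occurrence} of $u$ in $X$ is a set of positions of $X$ that spells $u$ from
left to right, and $X_u$ is the number of occurrences. The \emph{$k$-deck} of $X$
is $(X_u)_{u\in\A^k}$. It takes $D_{q,k}(n)$ values as $X$ ranges over $\A^n$.
\end{definition}

Thus $D_{q,k}(n)$ is the size of a largest code of length $n$ that such a decoder
can always decode.

\begin{example}\label{ex:intro}
The words $01010$ and $10001$ both have
$(X_{00},X_{01},X_{10},X_{11})=(3,3,3,1)$, and each contains $000$ once. They are
first separated by $001$, which occurs once in the former and three times in the
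latter.
\end{example}

\subsection{First differences: the idea}

List all words by length, and alphabetically within each length. Compare the
subsequence counts of two words along this list, and stop at the first
disagreement. Some stopping places are impossible. For instance, every binary
word satisfies
\begin{equation}\label{eq:example}
  X_{10}X_0=2X_{100}+X_{010}+X_{10},
\end{equation}
in which $100$ comes later than every other subscript. So the comparison never
stops at $100$.

One rule produces such an identity for each non-Lyndon word: cut the word just
before its least suffix, and multiply the counts of the two pieces. Hence the
counts of Lyndon words already tell decks apart. The count of a word $\ell$ has
at most $(n+1)^{|\ell|}$ values, and the upper bound follows.

In the other direction, a single pair of equally long words whose comparison
stops at $\ell$ can be amplified into $\Omega(n^{|\ell|})$ words of length $n$,
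any two of which are first separated by $\ell$. This gives the lower bound.

\subsection{Prior work}

Chrisnata et al.\ \cite{chrisnata} bounded $D_{2,k}(n)$ between $\Omega(n^k)$ and
$O(n^{(k-1)2^{k-1}+1})$. Lejeune, Rigo and Rosenfeld \cite{lejeune} showed that
$D_{q,2}(n)=\Theta(n^{q^2-1})$. The bound $O(n^{E_q(k)})$ is the main theorem of
Nilforoushan and Parvaresh \cite[Thm.~5.1]{np}. They combine the product rule of
Chen, Fox and Lyndon \cite{cfl} with the Lyndon factorization and Radford's
theorem \cite{radford} to find the rank of a linear system in each content class.
They also reprove the case $k=2$, obtain $D_{2,3}(n)=\Theta(n^9)$ from a long
construction with partitions, and conjecture that $E_q(k)$ is always the true
exponent \cite[Conj.~8.1]{np}.

It is classical that the counts of Lyndon words determine all other counts; see
\cite{cfl} and \cite[Thm.~6.4]{reutenauer}. The treatment closest to ours is
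that of Fleischmann et al.\ \cite[Sec.~2]{fleischmann}, who write down the
two-factor recursion used below. They quote its essential step, an inequality for
shuffles, from \cite[Cor.~6.2]{reutenauer}, where it follows the triangular form
of Radford's theorem. We claim neither the recursion nor the inequality as new.
Our simplification is to cut at the least suffix and prove the inequality
directly, which removes the structure theory from the argument. The exchange we
use is the one behind the folklore greedy rule for the largest merge of two
strings.

The exponent also has a meaning in group theory: $E_q(k)+1$ is the growth degree
of the free nilpotent group of rank $q$ and class $k$ \cite{bass,guivarch}. The
link with decks is made for $k=2$ in \cite{lejeune}, and Grigorchuk
\cite{grigorchuk} relates the growth of cancellative semigroups to that of their
groups of fractions. That theory suggests another route to the order of
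$D_{q,k}(n)$. We use none of its theorems, but our lower bound adapts a familiar
idea from it, namely writing large powers of a commutator as short words. Other
borrowed devices are credited where they appear.

\subsection{Contributions}

\begin{itemize}
\item[(C1)] An elementary proof that $D_{q,k}(n)\le(n+1)^{E_q(k)}$ for all
$q\ge2$, $k\ge1$ and $n\ge0$ (Theorem~\ref{thm:upper}). It needs no
factorization theorem, shuffle basis or rank computation.
\item[(C2)] A single construction that replaces both lower-bound constructions of
\cite{np}. For $D_{2,3}(n)=\Omega(n^9)$ its only input is four short pairs of
words (Proposition~\ref{prop:amplify} and Example~\ref{ex:pairs}).
\item[(C3)] A proof that $D_{q,k}(n)=\Theta(n^{E_q(k)})$ for all fixed $q\ge2$
and $k\ge1$ (Theorem~\ref{thm:theta}).
\end{itemize}

\subsection{Organization}

The definitions are in Section~\ref{sec:prelim}. Section~\ref{sec:product}
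generalizes \eqref{eq:example}, and Section~\ref{sec:upper} completes the proof
of the upper bound. Section~\ref{sec:lower} is needed only for the lower bound.

\section{Preliminaries}\label{sec:prelim}

Let $\A=\{a_1<\dots<a_q\}$ with $q\ge2$. The empty word is $\varepsilon$, and
$X_\varepsilon=1$. We use $<$ for the lexicographic order, in which a proper
prefix of a word is smaller than the word. We write $z\prec w$ if $|z|<|w|$, or
if $|z|=|w|$ and $z<w$. A \emph{shuffle} of $u$ and $v$ is a word written by
repeatedly taking the next unused letter of $u$ or of $v$, until both are used
up.

A nonempty word $w$ is \emph{Lyndon} if $w<yx$ whenever $w=xy$ with $x$ and $y$
nonempty. Let $\LL_k$ be the set of Lyndon words of length at most $k$, with the
one-letter word $a_q$ left out. Then
\[
  E_q(k)=\sum_{\ell\in\LL_k}|\ell| .
\]

\begin{definition}[First difference]
The \emph{first difference} of two distinct words $X$ and $Y$ is the
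$\prec$-least word $w$ with $X_w\ne Y_w$. (It exists: if $|X|\ge|Y|$, then
$X_X=1$ and $Y_X=0$.)
\end{definition}

Let $|u|\le k\le n=|X|$. Counting the occurrences of $u$ together with a set of
$k$ positions containing them gives
\begin{equation}\label{eq:shorter}
  \binom{n-|u|}{k-|u|}X_u=\sum_{|z|=k}z_u\,X_z .
\end{equation}
So two distinct words of length $n\ge k$ have different $k$-decks if and only if
their first difference has length at most $k$.

\section{A Triangular Product Rule}\label{sec:product}

\textbf{Idea.} While a shuffle stays inside a common prefix of its two words,
their roles can be swapped without changing what is written. So nothing is lost
by starting with the larger word.

\begin{lemma}[Exchange]\label{lem:exchange}
If $v$ is the lexicographically least nonempty suffix of $uv$, then every shuffle
of $u$ and $v$ is at most $uv$.
\end{lemma}

\begin{proof}
We use induction on $|u|$, the case $u=\varepsilon$ being trivial. Let
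$u\ne\varepsilon$, so that $uv>v$. Then $u\ge v$. Otherwise $v=uy$ with $y$
nonempty, and $uv>uy$ makes $y$ a suffix smaller than $v$. Hence, if $p$ is the
longest common prefix of $u$ and $v$, either $v=p$, or $v=pa\cdots$ and
$u=pb\cdots$ with letters $a<b$.

We claim that the greatest shuffle $z$ can be written by starting with $u$.
Suppose it is written by starting with $v$, and stop as soon as
\begin{enumerate}
\item[(i)] the same positive number of letters has been taken from each word, or
\item[(ii)] the letter $a$ that follows $p$ in $v$ has been taken.
\end{enumerate}
One of these happens, because $|u|\ge|v|$ when $v=p$. Until then $v$ is ahead, so
all letters taken, except the last one in case (ii), come from the two copies of
$p$. Redo these steps with the roles of $u$ and $v$ swapped. In case (ii) the
same letters are written, except that the final $a$ becomes $b$; this contradicts
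the maximality of $z$. In case (i) the same letters are written and the same
letters remain, so we can finish $z$ as before. This proves the claim.

Thus $u=cu'$ and $z=cz'$, where $c$ is a letter and $z'$ is a shuffle of $u'$ and
$v$. Since $v$ is also the least nonempty suffix of $u'v$, induction gives
$z'\le u'v$.
\end{proof}

\begin{lemma}[Product rule]\label{lem:product}
Let $v$ be the lexicographically least nonempty suffix of $w=uv$. There are
integers $c_z$, with $c_w\ge1$, such that every word $X$ satisfies
\begin{equation}\label{eq:product}
  X_uX_v=c_wX_w+\sum_{z\prec w}c_zX_z .
\end{equation}
\end{lemma}

\begin{proof}
The left side counts the pairs formed by an occurrence of $u$ and an occurrence
of $v$. Grouping the pairs by their union gives $X_uX_v=\sum_zc_zX_z$, where
$c_z$ is the number of such pairs in $z$ that cover all of $z$. Clearly
$c_w\ge1$. If $c_z\ne0$, then $z$ is shorter than $w$ or is a shuffle of $u$ and
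$v$. So $z\preceq w$ by Lemma~\ref{lem:exchange}.
\end{proof}

\section{Lyndon Words and the Upper Bound}\label{sec:upper}

\begin{proposition}\label{prop:lyndon}
The first difference of two distinct words is a Lyndon word. If the two words
have the same length, it is not $a_q$.
\end{proposition}

\begin{proof}
Let $w=uv$ be the first difference of $X$ and $Y$, with $v$ its least nonempty
suffix. If $u\ne\varepsilon$, then $u,v\prec w$, and \eqref{eq:product} gives the
contradiction $X_w=Y_w$. So whenever $w=xy$ with $x$ and $y$ nonempty, we have
$w<y$, and hence $w<yx$. Finally, the length of a word and its counts of
$a_1,\dots,a_{q-1}$ determine its count of $a_q$.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $q\ge2$, $k\ge1$ and $n\ge0$,
\[
  D_{q,k}(n)\le(n+1)^{E_q(k)} .
\]
In particular, $D_{2,k}(n)=O(n^{4\cdot2^{k-1}})$ for fixed $k$.
\end{theorem}

\begin{proof}
If $n<k$ there is only one deck. Otherwise, by \eqref{eq:shorter} and
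Proposition~\ref{prop:lyndon}, words of length $n$ with different $k$-decks have
different vectors $(X_\ell)_{\ell\in\LL_k}$. Each $X_\ell$ is an integer between
$0$ and $n^{|\ell|}$, so there are at most
$\prod_{\ell\in\LL_k}(n+1)^{|\ell|}=(n+1)^{E_q(k)}$ such vectors.

The rotations of the Lyndon words of length $j$ are all distinct. Hence
$jL_2(j)\le2^j$ and $E_2(k)\le2^{k+1}-3$.
\end{proof}

\begin{remark}
The dimension count of \cite[Prop.~4.7]{np} was not needed, but it also follows.
Fix the counts of all words shorter than $k$, and consider the words of length
$k$ with prescribed letter multiplicities. Each non-Lyndon word $w$ among them
gives a linear equation \eqref{eq:product} in their counts, and the last unknown
in it is $X_w$. The system is triangular, so the dimension of its solution space
is the number of Lyndon words with those multiplicities.
\end{remark}

\section{A Matching Lower Bound for Every \texorpdfstring{$q$ and $k$}{q and k}}
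\label{sec:lower}

\subsection{Overview}

A \emph{pair for $\ell$} is a pair of words of equal length whose first
difference is $\ell$. We first show that one pair for each $\ell\in\LL_k$ is
enough for the lower bound, and then construct the pairs. As in
\cite[Sec.~7]{np}, our words consist of blocks that act as dials. Here, however,
a dial is allowed to disturb every count that comes after its own, and this
freedom makes the construction short.

\subsection{From pairs to dials}

Write $X\equiv_wY$ if $X_z=Y_z$ for all $z\prec w$. Let $X^{[s]}$ be the word
obtained from $X$ by replacing each letter with a block of $s$ copies of it.

\begin{lemma}[Concatenating and stretching]\label{lem:ops}
Let $w\ne\varepsilon$ and $s\ge1$, and suppose that $X\equiv_wY$ and
$X'\equiv_wY'$. Then
\begin{enumerate}
\item[(a)] $XX'\equiv_wYY'$ and $(XX')_w-(YY')_w=(X_w-Y_w)+(X'_w-Y'_w)$;
\item[(b)] $X^{[s]}\equiv_wY^{[s]}$ and
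$(X^{[s]})_w-(Y^{[s]})_w=s^{|w|}(X_w-Y_w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For nonempty $z$ we have
\[
  (XX')_z=X_z+X'_z+\sum_{\substack{z=xy\\x,y\ne\varepsilon}}X_xX'_y,
  \qquad
  (X^{[s]})_z=s^{|z|}X_z+\sum_{|y|<|z|}d_{y,z}X_y,
\]
where $d_{y,z}$ counts the occurrences of $z$ in $y^{[s]}$ that meet every block.
The second identity comes from grouping occurrences by the set of blocks they
meet. For $z\preceq w$, subtract the same identities for $Y$ and $Y'$. The sums
involve only words shorter than $w$, so they cancel.
\end{proof}

Both identities are standard; see \cite[Sec.~4.2]{angal} for a more general
substitution formula.

\medskip
\textbf{Idea.} Stretching by $2$ doubles the length of a pair for $\ell$, but
multiplies its difference at $\ell$ by $2^{|\ell|}$. Stretched copies of one pair
can therefore serve as place values in base $2^{|\ell|}$.

\begin{proposition}\label{prop:amplify}
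Fix $q\ge2$ and $k\ge1$. If every $\ell\in\LL_k$ has a pair, then
$D_{q,k}(n)=\Omega(n^{E_q(k)})$.
\end{proposition}

\begin{proof}
Let $m\ge1$. For $\ell\in\LL_k$, take a pair $(U,V)$ for $\ell$ and put
$B=2^{|\ell|}$. Given an integer $0\le t<B^m$, write $t=\sum_{i<m}t_iB^i$ with
$0\le t_i<B$, and form the concatenation
\[
  W(\ell,t)=\prod_{i=0}^{m-1}\bigl(U^{t_i}V^{B-t_i}\bigr)^{[2^i]} .
\]
Its length is $B|U|(2^m-1)$, whatever $t$ is. By Lemma~\ref{lem:ops},
\[
  W(\ell,t)\equiv_\ell W(\ell,0),\qquad
  W(\ell,t)_\ell-W(\ell,0)_\ell=t\,(U_\ell-V_\ell).
\]
So any two of these $2^{m|\ell|}$ words have first difference $\ell$.

Now concatenate one block $W(\ell,t(\ell))$ for each $\ell\in\LL_k$, in a fixed
order. There are $2^{mE_q(k)}$ choices of the settings $t(\ell)$. They give words
of a common length at most $C2^m$, where $C$ does not depend on $m$. Given two
choices, let $\ell$ be the $\prec$-least word whose settings differ. The blocks
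indexed before $\ell$ are identical, and those indexed after $\ell$ have the same
counts of all $z\preceq\ell$. By Lemma~\ref{lem:ops}(a), the two concatenations
have first difference $\ell$, and this remains true after a common suffix is
appended.

For large $n$, choose $m$ with $C2^m\le n<C2^{m+1}$, and pad all the words to
length $n$ with copies of $a_1$. Their $k$-decks are distinct by
\eqref{eq:shorter}, so $D_{q,k}(n)\ge2^{mE_q(k)}\ge(n/(2C))^{E_q(k)}$.
\end{proof}

\begin{example}[The two lower bounds of \cite{np}]\label{ex:pairs}
For a letter $a\ne a_q$, the words $a$ and $a_q$ form a pair for $a$. For letters
$a<b$, the words $ab$ and $ba$ form a pair for $ab$. Hence
$D_{q,2}(n)=\Omega(n^{q^2-1})$. For $q=2$ and $k=3$ two more pairs are needed. By
Proposition~\ref{prop:lyndon} it is enough to compare the counts of Lyndon words:
\begin{center}
\begin{tabular}{cccccc}
\toprule
$\ell$ & $X$ & $X_0$ & $X_{01}$ & $X_{001}$ & $X_{011}$\\
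\midrule
$001$ & $0110$      & 2 & 2 & \textbf{0} & 1\\
      & $1001$      & 2 & 2 & \textbf{1} & 0\\
\midrule
$011$ & $011101001$ & 4 & 9 & 7 & \textbf{11}\\
      & $101010110$ & 4 & 9 & 7 & \textbf{10}\\
\bottomrule
\end{tabular}
\end{center}
Therefore $D_{2,3}(n)=\Omega(n^{1+2+3+3})=\Omega(n^9)$.
\end{example}

\subsection{A pair for every Lyndon word}

Treat the letters as noncommuting variables over $\ZZ$. Following Magnus
\cite{magnus}, record the counts of $X=x_1\cdots x_n$ in the polynomial
\[
  M(X)=\sum_zX_z\,z=(1+x_1)\cdots(1+x_n),
\]
so that $M(XY)=M(X)M(Y)$. Call a homogeneous polynomial $P$ of degree $j\ge1$
(possibly zero) \emph{realizable} if there are words $U$ and $V$ with
\[
  M(U)-M(V)=P+(\text{terms of degree greater than }j).
\]
Put $[P,Q]=PQ-QP$. A \emph{bracket} is a letter, or $[P,Q]$ where $P$ and $Q$ are
brackets. Every bracket is homogeneous.

\medskip
\textbf{Idea.} Swapping $U$ and $V$ around a middle word turns their difference
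into a commutator. The same swap underlies the identities for nilpotent
semigroups of Mal'cev \cite{malcev} and of Neumann and Taylor \cite{neumann}.

\begin{lemma}\label{lem:realize}
Every bracket is realizable.
\end{lemma}

\begin{proof}
The realizable polynomials of a given degree form an additive group. Indeed,
interchanging $U$ and $V$ changes the sign, and concatenation adds, since
\[
  M(UU')-M(VV')=\bigl(M(U)-M(V)\bigr)M(U')+M(V)\bigl(M(U')-M(V')\bigr).
\]
Let $U$ and $V$ realize $P$ in degree $j$, and put $\Delta=M(U)-M(V)$. For a word
$Z$, both $M(ZV)$ and $M(VZ)$ begin with $1+\sigma$, where $\sigma$ is the sum of
the letters of $ZV$. Hence
\[
  M(UZV)-M(VZU)=\Delta\,M(ZV)-M(VZ)\,\Delta
  =[P,\sigma]+(\text{terms of degree greater than }j+1).
\]
Subtracting the case $Z=\varepsilon$ from the case $Z=a$ shows that $[P,a]$ is
realizable for every letter $a$. By induction and the Jacobi identity
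\[
  [P,[Q,R]]=[[P,Q],R]-[[P,R],Q],
\]
the map $P\mapsto[P,Q]$ preserves realizability for every bracket $Q$. A letter
$a$ is realized by $U=a$ and $V=\varepsilon$, so the lemma follows by induction
on the degree.
\end{proof}

The next fact is classical \cite{cfl}. We prove it by comparing periodic
expansions, an order studied in \cite{dolce}.

\begin{lemma}\label{lem:least}
Every Lyndon word is the least word with nonzero coefficient in some bracket.
\end{lemma}

\begin{proof}
Call a word \emph{good} if it has this property. Letters are good. If $u$ and $v$
are the least words of brackets $P$ and $Q$, then $uv$ and $vu$ are the least
words of $PQ$ and $QP$. So $uv$ is good whenever $u$ and $v$ are good and
$uv<vu$.

Write a Lyndon word as a product $\ell=f_1\cdots f_r$ of as few good words as
possible. Then $f_if_{i+1}\ge f_{i+1}f_i$ for all $i<r$. The relation $xy\ge yx$
is transitive on nonempty words: if $N(x)$ is the value of $x$ as a numeral in
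base $q$, it says that $N(x)/(q^{|x|}-1)\ge N(y)/(q^{|y|}-1)$. Thus
$f_1f_i\ge f_if_1$ for all $i$. Moving $f_1$ to the right one factor at a time
gives $\ell\ge f_2\cdots f_rf_1$. As $\ell$ is Lyndon, $r=1$.
\end{proof}

\subsection{The bound}

\begin{theorem}\label{thm:theta}
For all fixed $q\ge2$ and $k\ge1$, we have
$D_{q,k}(n)=\Theta\!\left(n^{E_q(k)}\right)$ as $n\to\infty$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper} and Proposition~\ref{prop:amplify}, it suffices to
find a pair for each $\ell\in\LL_k$. If $\ell$ is a letter, take $(\ell,a_q)$.
Otherwise Lemmas~\ref{lem:realize} and~\ref{lem:least} give words $U$ and $V$
realizing a bracket whose least word is $\ell$. Their first difference is $\ell$.
Since $|\ell|\ge2$, they have the same letter counts, and so the same length.
\end{proof}

\section{Conclusion}

The first differences of equally long words are exactly the Lyndon words other
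than $a_q$, and each such word of length $j\le k$ contributes a factor of order
$n^j$ to the number of $k$-decks. This gives a short proof of the upper bound of
Nilforoushan and Parvaresh and shows that its exponent is sharp for all fixed $q$
and $k$. The argument does not determine a leading constant, and we have not
tried to optimize the lower bound when $k$ grows with $n$.

\end{document}
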